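# A short proof of the Kuhn–Tucker theorem for pseudolinear vector problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cambini and Martein characterized the efficient points of a vector problem by Kuhn–Tucker multipliers, assuming that the objective and the constraint are pseudolinear with respect to cones and that the constraint satisfies a level-set condition. We prove their theorem by discarding superfluous constraints and taking one vector of least norm. No theorem of the alternative is quoted. The ordering cone may be any closed convex pointed cone with nonempty interior, and the constraint cone is polyhedral. Necessity is proved at every feasible point, and sufficiency at the points where the constraint function vanishes. Neither this last assumption nor polyhedrality can be dropped.

**Key Words** Pseudolinearity, efficient points, Kuhn–Tucker conditions, theorems of the alternative.

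**AMS subject classifications** 90C29, 90C46

## 1 Introduction

The main result of Cambini and Martein [5, Theorem 4.4] extends to cone-pseudolinear functions the optimality condition of Chew and Choo [6]. Its multipliers are written for Paretian cones. Our Theorem 4.1 contains that case and allows more general cones.

One correction to the statement is needed. The equality $G(x_0)=0$ is assumed in Theorem 3.4 of [5] but is not repeated in Theorem 4.4. Without it the necessary condition remains true, and we prove it, but the sufficient condition is false (Example 4.1).

As in [5], pseudolinearity reduces the problem at once to a homogeneous linear system. The difficulty is to produce multipliers for that system. In [5] this is done through bases of cones and several separation theorems. The last of these is proved for a product of two subspaces and then applied to a subspace which need not be a product. For Paretian cones, the fact actually required is Tucker's theorem of the alternative [13]. This is also the linear case of the result, so quoting it would only move the difficulty elsewhere.

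The shortest complete arguments known to us follow one of two routes.

- One adds up the objectives and proves Farkas' lemma. This can be done by induction, with a substitution in all the data at each step (Bartl [3]). It can also be done by showing that a finitely generated cone is closed and then taking a nearest point (Kager [9]), or by induction within a minimal infeasible system (Conforti, Di Summa and Zambelli [7]; see [14, Section 10]).
- One proves Gordan's theorem, selects a solution of maximal support, and eliminates the corresponding variables (Adler [1], simplified by von Stengel [14, Section 7]).

Our proof keeps only a nearest point in a compact convex set, which is the classical argument for the problem *without* constraints. The constraints are handled by one observation: once the superfluous ones are discarded, the others can be treated as further objectives. There is no induction, no elimination of variables and no closedness lemma. The same lines also cover a nonpolyhedral ordering cone, to which the routes above do not directly apply. These are the respects in which the proof is simpler. Unlike the algebraic proofs, it does use compactness.

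The ingredients have precedents. For orthants, the nearest point step is a standard proof of Stiemke's theorem [12]. Minimal infeasible systems are used in [7]. Adding a large multiple of one vector to correct the signs of another is the device of [1, 2, 14], which we regard as the closest work. The linear statement, Theorem 3.1, is also known: it follows from Farkas' lemma and the proper efficiency theorem of Isermann [8], extended to general cones by Boţ, Grad and Wanka [4]. Our contribution is the way these ingredients are combined, which we have not seen elsewhere.

## 2 Pseudolinear functions and efficient points

This section fixes the setting, which is that of [5].

Let $C\subset\mathbb R^s$ and $V\subset\mathbb R^m$ be closed convex pointed cones with nonempty interiors. Put $C^0=C\setminus\{0\}$ and $V^0=V\setminus\{0\}$, and write $C^*$, $V^*$ for the positive polars. We recall that

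$$\operatorname{int}C^*=\{\alpha:\ \alpha^Tc>0\ \ \forall c\in C^0\}.$$

The cone $V$ is *polyhedral* if, for some vectors $h_1,\dots,h_p$,

$$V=\{v:\ h_j^Tv\ge0,\ j=1,\dots,p\}. \tag{2.1}$$

The *Paretian case* is $C=\mathbb R^s_+$, $V=\mathbb R^m_+$.

Let $X\subset\mathbb R^n$ be open, and let $F:X\to\mathbb R^s$ and $G:X\to\mathbb R^m$ be differentiable, with Jacobian matrices $F'$ and $G'$. The problems under study are

$$P_{\min}:\ \min F(x),\ \ G(x)\in -V,\qquad\qquad P_{\max}:\ \max F(x),\ \ G(x)\in V.$$

**Definition 2.1** *A feasible point $x_0$ of $P_{\min}$ is efficient if no feasible $x$ satisfies $F(x)\in F(x_0)-C^0$. It is locally efficient if no feasible $x$ in some neighbourhood of $x_0$ does so. For $P_{\max}$, replace $-C^0$ by $C^0$.*

**Definition 2.2** *$F$ is $(C^0,C^0)$-pseudolinear on $X$ if, for all $x,y\in X$ and for each choice of sign,*

$$F(x)-F(y)\in\pm C^0\iff F'(y)(x-y)\in\pm C^0 .$$

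The $(V^0,V^0)$-pseudolinearity of $G$ is defined in the same way. The level-set condition of [5] is

$$G(x)=G(y)\iff G'(y)(x-y)=0,\qquad x,y\in X. \tag{2.2}$$

Linear functions have all these properties, whatever the cones.

## 3 Multipliers for a homogeneous linear system

The next theorem carries the whole weight of the proof. It relies on the Weierstrass theorem and, when $C$ is not Paretian, on the compactness of the convex hull of a compact set [11, Theorem 17.2].

**Theorem 3.1** *Let $A$ be an $s\times n$ matrix and let $b_1,\dots,b_p\in\mathbb R^n$. Suppose that no $d\in\mathbb R^n$ satisfies $Ad\in C^0$ and $b_j^Td\ge0$ for all $j$. Then there exist $\alpha\in\operatorname{int}C^*$ and $\mu_1,\dots,\mu_p\ge0$ such that*

$$\alpha^TA+\sum_{j=1}^p\mu_jb_j^T=0 .$$

**Proof** *Discarding constraints.* Choose a minimal set $J\subset\{1,\dots,p\}$, possibly empty, for which the system

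$$Ad\in C^0,\qquad b_j^Td\ge0\quad(j\in J) \tag{3.1}$$

has no solution. Set

$$W=\{(Ad,(b_j^Td)_{j\in J}):\ d\in\mathbb R^n\},\qquad K=C\times\mathbb R^J_+ .$$

We claim that $W\cap K=\{0\}$. If $d$ gives a point of $W\cap K$, then $Ad=0$, since otherwise $d$ would solve (3.1). Suppose that $b_k^Td>0$ for some $k\in J$. By minimality, some $e$ satisfies all the conditions of (3.1) except the one of index $k$. Then $e+td$ solves (3.1) for large $t$, a contradiction. The claim follows.

*Taking a nearest point.* Let $\Delta$ be the convex hull of the vectors of norm one in $K$; when $C=\mathbb R^s_+$, the standard simplex serves equally well. The set $\Delta$ is compact and convex, and $\Delta\subset K\setminus\{0\}$ because $K$ is pointed. Hence $\Delta$ misses $W$.

Let $\pi$ be the orthogonal projection onto $W^\perp$, and let $\lambda$ be a vector of least norm in $\pi(\Delta)$. Then $\lambda\neq0$. For $z\in\Delta$, the function $\|\lambda+t(\pi z-\lambda)\|^2$ attains its minimum over $[0,1]$ at $t=0$, so

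$$\lambda^Tz=\lambda^T\pi z\ge\|\lambda\|^2>0 .$$

Thus $\lambda$ is positive on $K\setminus\{0\}$. Writing $\lambda=(\alpha,(\mu_j)_{j\in J})$, we get $\alpha\in\operatorname{int}C^*$ and $\mu_j>0$ for $j\in J$. With $\mu_j=0$ for $j\notin J$, the required equation is the relation $\lambda\in W^\perp$. □

**Remark 3.1** *The equality $W\cap K=\{0\}$ says that the origin is efficient, with no constraints at all, for the enlarged objective $d\mapsto(Ad,(b_j^Td)_{j\in J})$ ordered by $K$. This is the sense in which the remaining constraints become objectives.*

## 4 Kuhn–Tucker conditions in pseudolinear vector optimization

We can now prove the theorem of Cambini and Martein. The multiplier condition at a point $x_0\in X$ is

$$\exists\,\alpha\in\operatorname{int}C^*,\ \exists\,\beta\in V^*:\qquad \alpha^TF'(x_0)+\beta^TG'(x_0)=0. \tag{4.1}$$

In the Paretian case this is condition (4.23) of [5].

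**Theorem 4.1** *Let $V$ be polyhedral. Let $F$ be $(C^0,C^0)$-pseudolinear on $X$, and let $G$ be $(V^0,V^0)$-pseudolinear on $X$ and satisfy (2.2).*

*i) If $x_0$ is efficient, or only locally efficient, for $P_{\min}$ or for $P_{\max}$, then (4.1) holds.*

*ii) If $G(x_0)=0$ and (4.1) holds, then $x_0$ is efficient for both $P_{\min}$ and $P_{\max}$.*

**Proof** Replacing $(F,G)$ by $(-F,-G)$ exchanges the two problems and preserves the hypotheses and (4.1). It is therefore enough to treat $P_{\min}$. Put $A=F'(x_0)$ and $B=G'(x_0)$. By the hypotheses, for $x\in X$,

$$
\begin{aligned}
F(x)\in F(x_0)-C^0&\iff A(x_0-x)\in C^0,\\
G(x)\in G(x_0)-V&\iff B(x_0-x)\in V.
\end{aligned}\tag{4.2}
$$

i) Suppose that $Ad\in C^0$ and $Bd\in V$. For all small $t>0$ the point $x=x_0-td$ lies in $X$, and (4.2) gives $G(x)\in G(x_0)-V\subset -V$ and $F(x)\in F(x_0)-C^0$. This contradicts local efficiency, so no such $d$ exists. With $V$ written as in (2.1), apply Theorem 3.1 to $b_j^T=h_j^TB$. Then $\alpha$ and $\beta=\sum_j\mu_jh_j\in V^*$ satisfy (4.1).

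ii) Suppose that a feasible $x$ satisfies $F(x)\in F(x_0)-C^0$, and put $d=x_0-x$. Since $G(x_0)=0$, (4.2) gives $Ad\in C^0$ and $Bd\in V$. Hence $\alpha^TAd+\beta^TBd>0$, contrary to (4.1). □

**Remark 4.1** *The function $G-G(x_0)$ satisfies the same hypotheses as $G$. So, at an arbitrary $x_0\in X$, condition (4.1) is equivalent to the efficiency of $x_0$ for the minimization of $F$ on $\{x\in X:G(x)\in G(x_0)-V\}$. Note also that, in the proof for $P_{\min}$, the hypothesis on $F$ is applied only to pairs of feasible points.*

The proof is now complete, and what follows concerns the scope of the theorem. We first show that feasibility cannot replace $G(x_0)=0$ in ii), even if complementary slackness is added.

**Example 4.1** *Let $X=\mathbb R$, $C=\mathbb R_+$ and $F(x)=x$. With $V=\mathbb R_+$ and $G(x)=-x$, the point $x_0=1$ is feasible for $P_{\min}$ and satisfies (4.1) with $\alpha=\beta=1$. It is not efficient.*

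*Now take $V=\mathbb R^3_+$ and $G(x)=(-x-x^2,\ x-2,\ -x-2)$. For $x\ne y$, the last two components of both $G(x)-G(y)$ and $G'(y)(x-y)$ are $x-y$ and $y-x$, so neither vector lies in $V\cup(-V)$. Hence $G$ is $(V^0,V^0)$-pseudolinear and satisfies (2.2). The point $x_0=0$ is feasible for $P_{\min}$ and satisfies (4.1) with $\alpha=1$ and $\beta=(1,0,0)$. Moreover $\beta^TG(x_0)=0$. Yet $x=-1$ is feasible and $F(-1)<F(0)$.*

The polyhedral cones are exactly the constraint cones for which i) always holds. To show this we use a theorem of Mirkil [10]: *a closed convex cone in a finite-dimensional space is polyhedral if all its linear images are closed.*

**Theorem 4.2** *If $V$ is not polyhedral then, for every $C$, there are linear functions $F$ and $G$ on some $\mathbb R^n$ such that the origin is efficient for $P_{\min}$ and does not satisfy (4.1).*

**Proof** Since $V=V^{**}$ and the polar of a polyhedral cone is polyhedral [11, Theorem 14.1 and Corollary 19.2.2], $V^*$ is not polyhedral. By Mirkil's theorem there is an $m\times n$ matrix $B$ for which $B^TV^*$ is not closed. Choose $a\in\operatorname{cl}(B^TV^*)\setminus B^TV^*$ and $c\in C^0$, and set $F(x)=-(a^Tx)c$ and $G(x)=Bx$.

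If $Bx\in-V$, then $y^Tx\le0$ for all $y\in B^TV^*$. Hence $a^Tx\le0$ and $F(x)\in C$. Since $C$ is pointed, the origin is efficient. Condition (4.1) would give $(\alpha^Tc)a=B^T\beta$ with $\alpha^Tc>0$, and so $a\in B^TV^*$, a contradiction. □

We close with the componentwise case, where inactive constraints can be allowed in the sufficient condition. A differentiable scalar function $f$ is *pseudolinear* if $f(x)<f(y)$ implies $\nabla f(y)^T(x-y)<0$ and the same is true of $-f$. We include a proof of the following known property [5, 6].

**Lemma 4.1** *If $f$ is pseudolinear on an open convex set, then $f(x)-f(y)$ and $\nabla f(y)^T(x-y)$ have the same sign (positive, negative or zero) for all $x,y$ in that set.*

**Proof** Only the case $f(x)=f(y)$ needs an argument. If $\nabla f(y)^T(x-y)>0$, some $z$ strictly between $y$ and $x$ has $f(z)>f(y)=f(x)$. Then $\nabla f(z)^T(x-z)$ and $\nabla f(z)^T(y-z)$ are both negative, although $x-z$ and $y-z$ point in opposite directions. The same argument for $-f$ excludes a negative derivative. □

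This yields the condition of Chew and Choo [6].

**Corollary 4.1** *In the Paretian case, let $X$ be convex and let every component of $F$ and $G$ be pseudolinear on $X$. A feasible point $x_0$ of $P_{\min}$ is efficient if and only if there exist $\alpha\in\operatorname{int}\mathbb R^s_+$ and $\beta\in\mathbb R^m_+$ such that*

$$\alpha^TF'(x_0)+\beta^TG'(x_0)=0,\qquad\beta^TG(x_0)=0 .$$

**Proof** Obtain $\tilde G$ from $G$ by replacing each component with $G_j(x_0)<0$ by the zero function. Then $\tilde G(x_0)=0$, and by Lemma 4.1 the pair $F,\tilde G$ satisfies the hypotheses of Theorem 4.1. The stated conditions are equivalent to (4.1) for this pair. The feasible set defined by $\tilde G$ contains the original one and coincides with it near $x_0$. Necessity therefore follows from i), and sufficiency from ii). □
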